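# A Universal Linear Proxy for Equitable Facility Location on Planar Road Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planners who site essential services must choose among many measures of equitable access, and each choice produces a different hard optimization problem. The Kolm-Pollak Equally-Distributed Equivalent (EDE) is attractive partly because it has a linear proxy, but that proxy is still an NP-hard integer program. This paper shows that on planar road networks, one polynomial-size linear program with no integer variables contains a good solution for every monotone measure at once. It is built from the network, the budget $k$ and a tolerance $\eta>0$ alone. Its extreme assignments open at most $(1+\eta)k$ facilities, and for *every* plan with $k$ facilities, one of them leaves *no resident* farther from service. We extend the model to location penalties, to simultaneous guarantees for many demographic groups, and to the whole distribution of travel distances. Neither the extra facilities nor the restriction on the network can be dropped: without either one, the Kolm-Pollak EDE of a population of size $T$ is NP-hard to approximate within $T^{2/3-\gamma}$, for any $\gamma>0$.

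## 1. Introduction

The placement of supermarkets, clinics and polling sites determines who travels far and who does not. Many measures of the fairness of a placement have been proposed (Marsh and Schilling, 1994), and the choice among them is often dictated by what a solver can handle.

Horton et al. (2024) argue for the Kolm-Pollak EDE, which goes back to Kolm (1976). They observe that it can be minimized by changing the objective coefficients of the p-median model, and they solve the resulting integer program for 500 cities. Their evidence of scalability is experimental and concerns one measure. It leaves open a basic question: on a road network, is there a provably tractable linear model of equitable access, and must that model change with the definition of equity?

We show that on planar networks, with slightly more facilities, one model suffices. The model is a linear program whose constraints do not involve the populations, the measure, or the aversion to inequality. It matches every plan resident by resident, with no stretching of distances. This exactness matters because the Kolm-Pollak EDE exponentiates distances, so a small relative error in a long trip can change the score by a large factor.

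The construction divides the network recursively without knowing which plan it must match. The main difficulty is to find a good division of an unknown plan using only logarithmically many guesses along *each* branch of the recursion. We do this with a reweighting argument whose potential function is itself a Kolm-Pollak EDE.

## 2. Background and Literature Review

### 2.1 Facility Location Models

Consider a region with:

- a strongly connected directed network $G$ on $n\ge4$ vertices, with nonnegative rational arc lengths and shortest-path distance $d$;
- a set $R$ of vertices that are residential areas, with integer populations $p_r$ and total population $T$;
- a set $S$ of vertices that are potential sites.

The network is *planar* if its underlying undirected graph is planar. One-way streets are allowed. A *plan* is a nonempty set $A\subseteq S$, and $d(r,A):=\min_{s\in A}d(r,s)$. For a fixed inequality aversion $\kappa<0$, the Kolm-Pollak EDE of $A$ is

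$$\mathcal K(A):=-\frac1\kappa\ln\Big[\frac1T\sum_{r\in R}p_re^{-\kappa d(r,A)}\Big].$$

Horton et al. (2024) minimize it through the proxy

$$\text{(KPL)}\qquad \min\sum_{r,s}p_re^{-\kappa d(r,s)}y_{r,s}\quad\text{s.t.}\quad \sum_sx_s=k,\quad y_{r,s}\le x_s,\quad \sum_sy_{r,s}=1,\quad x,y\text{ binary}.$$

**Example 1.** The integrality constraints of (KPL) cannot simply be dropped. Take an even number $N$ of distant triangles with side length 2, with sites at the corners and residents at the midpoints of the sides. Setting every $x_s=1/2$ serves everyone at distance 1 with $k=3N/2$. Any plan with fewer than $4k/3$ sites leaves someone at distance at least 3.

### 2.2 Measuring Inequality

A measure is *monotone* if shortening a trip never makes it worse. A *separable criterion* has the form

$$F(A)=\sum_{r\in R}f_r(d(r,A)),$$

where each $f_r$ is nonnegative and nondecreasing. The values $f_r(d(r,s))$ are part of the input. Examples are the (KPL) objective, its restriction to a demographic group, and the number of residents beyond a given distance. If $r$ already has a facility at distance $e_r$, we replace $f_r(z)$ by $f_r(\min\{z,e_r\})$, which is again nondecreasing.

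Rank-dependent measures, such as the p-centdian and the ordered median, are monotone but not separable.

### 2.3 Review of Existing Guarantees (Scope and Scalability)

In general metrics, every monotone symmetric norm of the distances can be approximated within a constant factor (Chakrabarty and Swamy, 2019). On planar networks, Abbasi et al. (2023) obtain a factor $1+\delta$ with exactly $k$ facilities, in time exponential in $k$. Fox-Epstein et al. (2019) give a scheme for the p-center problem that relaxes both the number of facilities and the distances.

The closest polynomial-time results use local search (Mustafa and Ray, 2010; Cohen-Addad et al., 2016). Their exchange argument only compares distances, and it adapts to a single separable criterion when extra facilities are allowed. However, local search follows one objective and yields no linear program. For geometric covering it also needs neighborhoods of size $\Omega(\eta^{-2})$ to reach accuracy $\eta$ (Jartoux and Mustafa, 2018).

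The closest methods divide the network along the Voronoi diagram of the optimal plan, building on Adamaszek and Wiese (2013). They give exact algorithms in time $n^{O(\sqrt k)}$ (Marx and Pilipczuk, 2015) and quasi-polynomial schemes for covering (Pilipczuk et al., 2018). We use the same kind of separator. Those works guess it from the optimal plan, and this guessing is why they exceed polynomial time. To our knowledge, no polynomial-size formulation with the guarantee below was previously available.

## 3. A Universal Framework for Equitable Facility Location

In Sections 3 and 4 the network is planar and $0<\eta\le1$. Running times omit factors polynomial in the input length. All proofs are in Appendix A.

### 3.1 Base Model Formulation

We allow the sites to be partitioned into nonempty *types* $S_1,\dots,S_g$, with budgets $k_1,\dots,k_g\le n$. The base case is $g=1$ and $k_1=k$.

**Theorem 1.** *Given only $G$, $R$, the types, the budgets and $\eta$, a randomized algorithm constructs a linear program whose projection onto the variables $y_{r,s}$ is the convex hull of a family $\mathcal Y$ of binary assignments of areas to sites. This family has two properties.*

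1. *Every assignment in $\mathcal Y$ uses at most $(1+\eta)k_i$ sites of each type $i$.*
2. *With probability at least $1-2^{-n}$, the following holds simultaneously for all plans $O$ with $|O\cap S_i|\le k_i$ for every $i$: some assignment in $\mathcal Y$ sends every $r\in R$ to a site at distance at most $d(r,O)$.*

*The size and construction time are $n^{O(1/\eta)}$ for $g=1$, and $n^{O(g^5/\eta^2)}$ in general.*

Thus, for every monotone measure, $\mathcal Y$ contains an assignment at least as good as the best plan within budget. The algorithms in this section succeed whenever property 2 holds. Minimizing $\sum_{r,s}f_r(d(r,s))y_{r,s}$ gives the first consequence.

**Corollary 2.** *For any separable criterion $F$, the linear program yields a plan $A$ with $|A|\le(1+\eta)k$ and $F(A)\le\min_{|O|\le k}F(O)$. The same holds for $\mathcal K$, for every $\kappa<0$.*

Recalibrating $\kappa$, as Horton et al. (2024) recommend, changes only the objective. The constraints come from the following object.

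**Definition 3.** A *plan tree* is a rooted tree in which each node $v$ carries a set of areas $R_v$ and *opens* a possibly empty set of sites $B_v$. The root carries $R$. There are three kinds of node:

- A *choice node* passes $R_v$ to each of its children.
- A *split node* has $B_v\ne\emptyset$ and partitions $R_v$ among two or three children.
- A *leaf* assigns each of its areas to the nearest site opened on the path from the root.

A *selection* contains the root, one child of each of its choice nodes, and all children of each of its split nodes. It must assign every area. Its *usage* of type $i$ is $\sum_v|B_v\cap S_i|$, summed over its nodes.

A *state* is a pair $(v,\mathbf a)$, where $\mathbf a$ is an integer vector of remaining budgets with $0\le a_i\le\lfloor(1+\eta)k_i\rfloor$. The initial state $\xi_0$ is the root with these maximal budgets. Put $a_i':=a_i-|B_v\cap S_i|$. If $\mathbf a'\ge0$, the state has the following *transitions*:

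- At a choice node, there is one transition into $(v',\mathbf a')$ for each child $v'$.
- At a split node, there is one for each division of $\mathbf a'$ among the children. It enters all of the resulting child states.
- At a leaf that can assign its areas, there is one terminal transition.

With one variable $u_\tau$ per transition, the universal proxy is

$$\text{(UP)}\qquad \sum_{\tau\text{ out of }\xi_0}u_\tau=1,\qquad \sum_{\tau\text{ out of }\xi}u_\tau=\sum_{\tau\text{ into }\xi}u_\tau\ \ (\xi\ne\xi_0),\qquad y_{r,s}=\sum_{\tau\text{ assigns }r\text{ to }s}u_\tau,\qquad u\ge0.$$

This is the standard passage from a dynamic program to a linear program (Martin et al., 1990).

**Proposition 4.** *The projection of (UP) onto $y$ is the convex hull of the assignments made by selections whose usage of each type $i$ is at most $(1+\eta)k_i$.*

The size of (UP) is $n^{O(g)}$ times that of the tree. Theorem 1 therefore follows from the next result, whose construction is given in Section 4.

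**Theorem 5.** *Within the bounds of Theorem 1, we can construct a plan tree with the following property, with probability at least $1-2^{-n}$. For every plan $O$, some selection has usage at most $(1+\eta)|O\cap S_i|$ for each $i$ and assigns every $r$ within distance $d(r,O)$.*

### 3.2 Model Extensions for Practice

#### 3.2.1 Location Penalties

Horton et al. (2024) add a penalty $\sigma(A):=\sum_{s\in A}c_s$, with $c_s\ge0$, to discourage unsuitable sites. They note that in practice $c_s$ takes few values. We treat each value as a type, solve (UP) for every budget vector with sum at most $k$, and keep the best plan. This requires no estimate of the optimal score and no linearization of the penalty.

**Corollary 6.** *If the penalties take at most $g$ values, then in time $n^{O(g^5/\eta^2)}$ we can find a plan $A$ with $|A|\le(1+\eta)k$ and*

$$\mathcal K(A)+\sigma(A)\le\min_{|O|\le k}\big[\mathcal K(O)+(1+\eta)\sigma(O)\big].$$

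#### 3.2.2 Guarantees for Many Subgroups

Now let $g=1$, and suppose that $m\ge1$ separable criteria must satisfy bounds $F_j\le U_j$. For example, each demographic group may have its own Kolm-Pollak target. Adding these bounds to (UP) produces a fractional solution, which is a lottery over plans. On a planar network, a lottery can be replaced by one plan with no loss in any criterion.

**Theorem 7.** *Given $m$ separable criteria and an explicit lottery over plans of at most $k$ sites, we can find in polynomial time a plan $A$ with $F_j(A)\le\mathbb E[F_j]$ for all $j$ and*

$$\sqrt{|A|}\le\sqrt k+O\big(\sqrt m\,\log(m+1)\big).$$

The loss is negligible when $k$ is large. When $k$ is small, we search the plan tree directly.

**Theorem 8.** *Suppose some plan of at most $k$ sites satisfies $F_j\le U_j$ for $j=1,\dots,m$. There is an absolute constant $c_0$ such that we can find a plan $A$ with $|A|\le(1+\eta)k$ as follows.*

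1. *If $k\ge c_0\eta^{-2}m\log^2(m+1)$, then $F_j(A)\le U_j$ for all $j$, in time $n^{O(1/\eta)}$.*
2. *For every $k$ and $\delta\in(0,1]$, $F_j(A)\le(1+\delta)U_j$ for all $j$, in time $n^{O(1/\eta)}\big(2m/(\eta\delta)\big)^{O(m)}$.*

#### 3.2.3 The Whole Distribution

Let $N_A(t)$ be the number of residents farther than $t$ from $A$. Let $\mathrm{Top}_\ell(A)$ be the total distance traveled by the $\ell$ worst-off residents.

**Corollary 9.** *Fix $\eta,\delta\in(0,1]$. Using plans of at most $(1+\eta)k$ sites, we can do the following.*

1. *Let $\bar N:[0,\infty)\to\{0,\dots,T\}$ be a given nonincreasing, right-continuous target with $N_O\le\bar N$ for some $|O|\le k$. We can find $A$ with $N_A(t)\le(1+\delta)\bar N(t)$ for all $t$.*
2. *We can compute a list that contains, for every $|O|\le k$, a plan $A$ with $\mathrm{Top}_\ell(A)\le(1+\delta)\mathrm{Top}_\ell(O)$ for all $\ell=1,\dots,T$.*

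*The time is polynomial in $n$ and $T$ if $k\ge c'\log T(\log\log T)^2$, where $c'$ depends on $\eta$ and $\delta$. For every $k$, it is at most $n^{O(1/\eta)}T^{O(\log\log T)}$.*

By weak majorization, the one list in part 2 contains a $(1+\delta)$-approximate solution for every monotone symmetric norm. These include the p-center, the p-centdian and all convex ordered medians.

## 4. Constructing the Plan Tree

We add $2^j\zeta$ to the length of the $j$th arc, with $\zeta>0$ small enough to preserve all strict comparisons of path lengths. Shortest paths and nearest sites are then unique. An inequality $d(r,s)\le d(r,s')$ for the perturbed lengths implies the same inequality for the original lengths.

We also fix a simple plane triangulation $G^+$ on the same vertices that contains the underlying graph of $G$. The added edges have no effect on distances.

### 4.1 Cuts That Are Cheap for Every Site

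For a vertex set $X$ and a plan $Z$, let $P(X,Z)$ be the set of vertices on the shortest paths from each $x\in X$ to its nearest site in $Z$. The first tool is a form of the Voronoi separator of Marx and Pilipczuk (2015).

**Proposition 10.** *Given a plan $Z$ and a probability vector $\mu$ on the vertices, we can find in polynomial time a set $X$ with $|X|\le c_1\sqrt{|Z|}$ such that every component of $G^+-P(X,Z)$ has $\mu$-mass at most $1/2$.*

The second is a linear-size net, obtained by the packing argument of Pyrga and Ray (2008).

**Proposition 11.** *Given $S'\subseteq S$, a probability vector $w$ on $S'$ and $q\ge2$, we can find in polynomial time a plan $Z\subseteq S'$ with $|Z|\le c_2q$ such that, for every vertex $x$,*

$$w\big(\{s\in S':d(x,s)<d(x,Z)\}\big)\le1/q.$$

Here and below, $c,c_1,c_2,c_3$ are absolute constants.

**Definition 12.** A *cut* for $S'$ consists of a partition $R=R^1\cup R^2$, disjoint *sides* $W^1,W^2\subseteq S'$, a nonempty set of *boundary sites* $B\subseteq S'$, and a set of *shared sites* $C\subseteq S'$, such that for $h=1,2$,

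$$d(r,B)\le d(r,s)\qquad\text{for all }r\in R^h,\ s\in S'\setminus(W^h\cup C).\tag{1}$$

Once $B$ is open, an area needs only the sites on its own side and the shared sites.

**Proposition 13.** *Given $S'$, a probability vector $\mu$ on $S'$ and $2\le q\le2n$, we can compute in polynomial time a list of cuts for $S'$ such that:*

1. *every cut has $|B|\le c\sqrt q$ and $\mu(W^1),\mu(W^2)\le2/3$;*
2. *every site is shared in at most a fraction $c/\sqrt q$ of the list.*

### 4.2 Small Plans

For plans with few sites, we can afford to guess the separator. Define a tree $\mathcal E_i(R',q)$, for areas $R'$ and sites of type $i$, as follows.

If $q=0$, the tree is a leaf. Otherwise its root is a choice node with one leaf child and one split child for each triple $(X,B,j)$. Here $X$ is a vertex set, $\emptyset\ne B\subseteq S_i$, $|X|,|B|\le c_1\sqrt q$, and $j\in\{1,\dots,n\}$.

For such a triple, list the components of $G^+-P(X,B)$ in a fixed order. Form three possibly empty groups: those before the $j$th, the $j$th, and those after it. The split node opens $B$ and divides $R'$ by group, placing the areas on $P(X,B)$ with the first group. Each part $R''$ continues with $\mathcal E_i(R'',\lfloor q/2\rfloor)$.

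**Proposition 14.** *The tree $\mathcal E_i(R',q)$ has size $n^{O(\sqrt q)}$. For every $U\subseteq S_i$ with $|U|\le q$, the choices can be made so that at most $|U|$ sites are opened, counted with multiplicity, and, if $U\neq\emptyset$, every $r\in R'$ is assigned within distance $d(r,U)$.*

### 4.3 Large Plans

Let $b=\Theta(g^4/\eta^2)$ be a power of two and let $t_{\max}=O(g\log n)$. Their constants are fixed in the proof. A *stage* of the construction records:

- a set of areas $R'$ and a nonempty set $I$ of active types;
- for each $i\in I$, a power of two $q_i\ge b$ and a positive probability vector $\mu_i$ on $S_i$;
- a clock $t$.

The number $q_i$ bounds the type-$i$ sites still needed, and $\mu_i$ is a guess at where they are. Initially $R'=R$, all types are active, $q_i$ is the least power of two that is at least $\max\{n,b\}$, each $\mu_i$ is uniform, and $t=0$.

We expand each stage by the first rule that applies.

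**Rule A.** Some active type has $q_i=b$. If $I=\{i\}$, attach $\mathcal E_i(R',b)$. Otherwise, offer a choice among all subsets of $S_i$ of size at most $b$. Each option opens its subset and removes $i$ from $I$.

**Rule B.** The clock equals $t_{\max}$. Make a leaf.

**Rule C.** Let the *focus* $i$ be an active type with smallest $q_i$. Apply Proposition 13 to $S'=\bigcup_{j\in I}S_j$, $\mu_i$ and $q_i$. Draw one cut uniformly from the list, using fresh randomness. Offer a choice among the following moves, each of which advances the clock by one:

- *Wait:* change nothing.
- *Halve:* for some $j\in I$, replace $q_j$ by $q_j/2$.
- *Reweight:* for some $h\in\{1,2\}$, double $\mu_i$ on $W^h$ and renormalize.
- *Split:* open $B$ and continue separately with $R'\cap R^1$ and $R'\cap R^2$.

The final tree is a choice among $2n$ independent copies of this construction.

A random cut shares few sites of any given plan, but it may leave almost the whole plan on one side. In that case, reweighting moves $\mu_i$ toward the plan without opening anything. A few sites could lose weight repeatedly, however, and make their branch too deep.

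We prevent this by measuring progress with an inequality-averse average. For powers of two $q\ge b$ and a set $U$ of at most $q$ sites, define

$$\Delta_q:=1+(b/q)^{1/4}\ln n,\qquad \Phi(U,\mu,q):=\Delta_q\ln\Big[\frac1q\sum_{s\in U}\mu(s)^{-1/\Delta_q}\Big]+\sum_{q'\in\{b,2b,\dots,q\}}\Delta_{q'},\tag{2}$$

with $\Phi=-\infty$ if $U$ is empty. When $|U|=q$, the first term is the Kolm-Pollak EDE of the code lengths $\ln(1/\mu(s))$ with $\kappa=-1/\Delta_q$. Such exponential averages of code lengths go back to Campbell (1965). Searching for a single target by reweighting is also well known (e.g., Emamjomeh-Zadeh et al., 2016).

Here the aversion weakens as the plan shrinks. This keeps the number of splits small when $q$ is small, which is when each split is relatively expensive.

## 5. Limits to Scalability

The extra facilities and the restriction on the network are both needed, even for the Kolm-Pollak EDE alone.

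**Proposition 15.** *Fix a rational $\kappa<0$ and $\gamma\in(0,2/3)$. It is NP-hard to find a plan $A$ with $\mathcal K(A)\le T^{2/3-\gamma}\min_{|O|\le k}\mathcal K(O)$ in each of the following settings, even when $T$ is polynomial in $n$:*

1. *the network is planar and $|A|\le k$ is required;*
2. *the network is arbitrary and $|A|\le\beta k$ is allowed, for any fixed $\beta\ge1$.*

## 6. Discussion and Conclusions

This paper asked whether equitable facility location has a provably tractable linear model, and whether that model must depend on the measure of equity. For planar networks we reach three conclusions.

1. *One model suffices.* A polynomial-size linear program, built before the measure is chosen, matches every plan for every resident with a factor $1+\eta$ more facilities.
2. *Many notions of equity can be enforced together.* Targets for subgroups and for the whole distribution of distances are met with the same allowance of facilities.
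3. *Some relaxation is unavoidable.* With an exact budget, or on arbitrary networks, even a rough approximation of the Kolm-Pollak EDE is NP-hard.

These are worst-case guarantees. The constants in the exponents are large, and we do not propose (UP) as a replacement for (KPL) in a solver. The results do not cover capacities, or measures that can worsen when a trip is shortened. For that reason $\kappa$ is held fixed when plans are compared. We also leave open whether Corollary 9 can be made polynomial for every $k$.

## Appendix A. Theorem and Proposition Proofs

We use two published facts about separators and nets.

- **Planar separators** (Lipton and Tarjan, 1980). From a planar graph on $N$ vertices, one can remove $O(\sqrt{N/\alpha})$ vertices in polynomial time so that each component has at most $\alpha N$ vertices. Applied recursively, this gives a tree decomposition of width $O(\sqrt N)$.
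- **Nets** (Haussler and Welzl, 1987). For a set system of VC-dimension at most 4 and any probability measure, a constant number of points hit every set of measure greater than $1/12$.

For a plan $Z$, the *cell* of $z\in Z$ is the set of vertices whose nearest site in $Z$ is $z$. It contains the shortest path from each of its vertices to $z$, so it is connected.

### A.1 Proofs for Section 4

**Proof of Proposition 10.** The shortest paths to $Z$ form a spanning forest with $|Z|$ trees, rooted at $Z$. Let $Q$ be the dual graph of $G^+$ with the duals of the forest edges deleted.

The graph $Q$ is connected because the forest has no cycle. It has $2n-4$ vertices and $2n-6+|Z|$ edges. Repeatedly deleting vertices of degree one and suppressing vertices of degree two leaves either one vertex or a cubic planar multigraph with fewer than $2|Z|$ vertices. Undoing these operations raises the width of a tree decomposition to at most the larger of its old value and 2. Hence we can compute a tree decomposition of $Q$ of width $O(\sqrt{|Z|})$.

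Move the mass of each vertex of $G^+$ to one incident face. Some bag $\mathcal F$ of the decomposition leaves only components of mass at most $1/2$ in $Q-\mathcal F$. Let $X$ be the set of corners of the faces in $\mathcal F$, and put $P:=P(X,Z)$.

We claim that for $v\notin P$, all faces incident to $v$ lie in one component of $Q-\mathcal F$. None of these faces is in $\mathcal F$, since $v\notin X$. The set $P$ is closed under taking ancestors in the forest, so no child of $v$ is in $P$. By induction from the leaves, the claim holds for the children of $v$.

Two consecutive faces around $v$ share an edge $e$. If $e$ is not in the forest, the faces are adjacent in $Q$. If $e$ leads to a child, both faces are incident to that child, so they lie in one component. Only the edge to the parent remains, and a cycle with one link removed is still connected. This proves the claim.

Adjacent vertices outside $P$ share a face. Therefore all the mass of a component of $G^+-P$ lies in one component of $Q-\mathcal F$. ∎

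**Proof of Proposition 11.** A *ball* is a set $\{s\in S':d(x,s)\le t\}$ with $t\ge0$.

Balls have VC-dimension at most 4, by the argument of Chepoi et al. (2007). Suppose five sites are shattered, and consider their five cells. For each pair $a,a'$, some vertex $x$ has $a$ and $a'$ as its two nearest among the five, say with $a$ nearest. Every vertex on the shortest path from $x$ to $a'$ is closer to $a'$ than to the other three sites. So this path stays in the cells of $a$ and $a'$, and those cells are adjacent. This gives a $K_5$ minor, which is impossible.

Call a ball *critical* if its mass lies in $(1/q,2/q]$. Greedily choose a maximal family $D_1,\dots,D_J$ of critical balls whose pairwise intersections have mass at most $1/(6q)$. Let $D_j$ have center $x_j$ and radius $t_j$. No member of the family contains another.

We show that $J\le2q$, using a planar support for the balls (compare Browne and Chang, 2026). Give each vertex $v$ the smallest label $j$ that minimizes $d(x_j,v)-t_j$. If $v'$ lies on the shortest path from $x_j$ to $v$ and has label $i$, then

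$$d(x_i,v)-t_i\le d(x_i,v')-t_i+d(v',v)\le d(x_j,v)-t_j.\tag{3}$$

If $v$ has label $j$, then (3) and the tie-breaking rule force $i=j$. Also, $x_j$ has label $j$: otherwise $d(x_i,x_j)-t_i\le-t_j$ for some $i\ne j$, which gives $D_j\subseteq D_i$. So the label classes are nonempty and connected. Contracting them gives a simple planar graph on $\{1,\dots,J\}$, with at most $3J$ edges.

If $s\in D_j$, then (3) with $v=s$ shows that every label $i$ on the path from $x_j$ to $s$ has $s\in D_i$. Thus the $a_s$ members containing $s$ induce a connected subgraph, which has at least $a_s-1$ edges. Hence

$$\frac Jq-1\le\sum_sw_s(a_s-1)\le\sum_{\text{edges }ij}w(D_i\cap D_j)\le\frac{3J}{6q},$$

so $J\le2q$.

Let $Z$ contain every site of mass greater than $1/q$. For each $j$, add a constant-size set that hits all balls containing more than $1/12$ of the mass of $D_j$. Such a set can be found by exhaustive search. Then $|Z|=O(q)$.

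By maximality, each critical ball meets some $D_j$ in mass greater than $1/(6q)\ge w(D_j)/12$. So $Z$ hits every critical ball. A ball that misses $Z$ has no site of mass greater than $1/q$. If its total mass exceeded $1/q$, shrinking its radius would produce a critical ball that misses $Z$, a contradiction. In particular, $Z$ is nonempty. ∎

**Proof of Proposition 13.** First fix a probability vector $w$ on $S'$. Take $Z$ from Proposition 11, and then $X$ and $P=P(X,Z)$ from Proposition 10. The set $X$ is nonempty because $G^+$ is connected and has mass 1.

Group the components of $G^+-P$ into sets $V^1,V^2$ of $\mu$-mass at most $2/3$ each. To do so, take one component of mass at least $1/3$ if there is one. Otherwise, add components to $V^1$ until its mass reaches $1/3$ or none remain. Define

$$W^h:=S'\cap V^h,\qquad R^1:=R\cap(V^1\cup P),\qquad R^2:=R\cap V^2.$$

Let $B$ consist of the nearest site in $Z$ to each $x\in X$, and let

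$$C:=\{s\in S':d(x,s)<d(x,Z)\text{ for some }x\in X\}.$$

To verify (1), let $r\in R^h$ and $s\in S'\setminus(W^h\cup C)$. The shortest path from $r$ to $s$ meets $P$ at some vertex $v$. This vertex lies on the path from some $x\in X$ to its nearest site $z\in B$. Since $s\notin C$,

$$d(x,v)+d(v,z)=d(x,z)\le d(x,s)\le d(x,v)+d(v,s).$$

So $d(v,z)\le d(v,s)$, and therefore $d(r,z)\le d(r,s)$.

Put $\pi_0:=c_1\sqrt{c_2/q}$. The cut satisfies $|B|\le|X|\le c_1\sqrt{c_2q}$ and $w(C)\le|X|/q\le\pi_0$.

We now reweight in the manner of Brönnimann and Goodrich (1995). Start with weight 1 on each site of $S'$. Repeat $J:=\lceil\ln n/\pi_0\rceil$ times: construct the cut for the normalized weights, and double the weights of its shared sites. The total weight grows by a factor of at most $1+\pi_0$ each time. A site shared $J_s$ times therefore satisfies $2^{J_s}\le n(1+\pi_0)^J$, so $J_s/J\le2\pi_0/\ln2\le3\pi_0$. Take $c:=3c_1\sqrt{c_2}$. ∎

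**Proof of Proposition 14.** The root has $n^{O(\sqrt q)}$ options, and $q$ halves at each level. The exponents form a geometric series, which gives the size bound.

If $U$ is empty, choose the leaf. Otherwise apply Proposition 10 with $Z=U$ and $\mu$ uniform on $U$. Let $B\subseteq U$ be the nearest sites to the vertices of $X$, so that $P(X,B)=P(X,U)=:P$.

Each component contains at most $|U|/2$ sites of $U$. Let $j$ be the first index at which the running count exceeds $|U|/2$, or $n$ if there is no such index. Each of the three groups then contains at most $\lfloor q/2\rfloor$ sites of $U$. Recurse on these three subsets. They are disjoint from each other and from $B\subseteq P$, so at most $|U|$ sites are opened.

If the site of $U$ nearest to $r$ lies in the group to which $r$ was passed, induction applies. Otherwise the shortest path from $r$ to that site meets $P$ at some $v$. The site of $U$ nearest to $v$ is in $B$, so $d(r,B)\le d(r,U)$. ∎

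### A.2 Proof of Theorem 5

**Size.** Rule C creates at most $g+5$ stages and is applied at most $t_{\max}$ times on any path. Rule A offers $n^{O(b)}$ subsets at most $g-1$ times on any path, and then attaches a tree of size $n^{O(\sqrt b)}$. The total size is

$$(g+5)^{t_{\max}}\,n^{O((g-1)b+\sqrt b)},$$

and each node takes polynomial time to construct. This gives the stated bounds.

**The selection.** Fix a plan $O$ and one copy of the construction. We attach to each selected stage a set $O'\subseteq O$ of sites of active types, starting with $O'=O$. Write $O'_j:=O'\cap S_j$. We maintain two invariants:

- $|O'_j|\le q_j$ for each active type $j$.
- Every $r\in R'$ is within distance $d(r,O)$ of a site that is in $O'$ or has been opened on the path from the root.

Under Rule A, we open $O'_i$ and remove it from $O'$, or apply Proposition 14 if $I=\{i\}$.

Under Rule C, if some active type has $|O'_j|\le q_j/2$, we halve $q_j$. Otherwise let $i$ be the focus, $q:=q_i$ and $\pi:=c/\sqrt q$. Let $\nu$ be the probability vector on $O'_i$ proportional to $\mu_i(s)^{-1/\Delta_q}$. Call the drawn cut *good* if

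$$\nu(C)\le4\pi\qquad\text{and}\qquad|C\cap O'_j|\le4g\pi|O'_j|\quad\text{for all }j\in I.$$

Both $O'$ and $\nu$ are determined before the cut is drawn. By Proposition 13 and Markov's inequality, the cut is good with probability at least $1-\frac14-g\cdot\frac1{4g}=\frac12$. We move as follows.

1. If the cut is not good, wait.
2. If it is good and $\nu(W^h)\ge9/10$ for some $h$, reweight on that side.
3. Otherwise split, and give child $h$ the set $O'\cap(W^h\cup C)$.

By (1), a split preserves the invariants. So if the selection never reaches Rule B, it assigns every $r$ within $d(r,O)$. We take $b\ge(80c)^2$, so that $4\pi\le1/20$.

**The potential.** For each active type, let $\Phi_i:=\Phi(O'_i,\mu_i,q_i)$, as in (2). We establish five facts.

*(a) Initially $\Phi_i\le11\ln n$.* The first term of (2) is at most $\ln n$. The sum has at most $\log_2n+2\le3\ln n$ terms, so it is at most $3\ln n+\ln n/(1-2^{-1/4})\le10\ln n$.

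*(b) Just before a reweight or a split with focus $i$, $\Phi_i\ge0$.* At that point $|O'_i|>q/2$, and each $\mu_i(s)\le1$. Hence $\Phi_i\ge-\Delta_q\ln2+\Delta_q\ge0$.

*(c) Removing sites from $O'_i$, or halving $q_i$, does not increase $\Phi_i$.* The first claim is immediate. For the second, pad the numbers $1/\mu_i(s)$, $s\in O'_i$, with zeros to obtain $q$ numbers. The first term of (2) is the logarithm of their power mean with exponent $1/\Delta_q$. Replacing $\Delta_q$ by the larger $\Delta_{q/2}$ does not increase this mean. Replacing $1/q$ by $2/q$ then adds

$$\Delta_{q/2}\ln2\le2^{1/4}\ln2\cdot\Delta_q<\Delta_q,$$

while the sum in (2) loses $\Delta_q$.

*(d) A reweight with focus $i$ decreases $\Phi_i$ by at least $1/12$.* The normalizing constant is $1+\mu_i(W^h)\le5/3$. Thus $1/\mu_i(s)$ is multiplied by a factor $\rho_s$ that is at most $5/6$ on $W^h$ and at most $5/3$ elsewhere. Since $\Delta_q\ge1$, Jensen's inequality bounds the change in $\Phi_i$ by

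$$\Delta_q\ln\mathbb E_\nu\big[\rho^{1/\Delta_q}\big]\le\ln\mathbb E_\nu[\rho]\le\ln\Big(\frac9{10}\cdot\frac56+\frac1{10}\cdot\frac53\Big)=\ln\frac{11}{12}\le-\frac1{12}.$$

*(e) A split with focus $i$ decreases $\Phi_i$ by at least $\Delta_q/20$ in both children.* Each child keeps $\nu$-mass at most $9/10+4\pi\le19/20$. So the change is at most $\Delta_q\ln(19/20)\le-\Delta_q/20$.

Moves with another focus do not change $\mu_i$, so $\Phi_i$ never increases. Two consequences follow on every path of the selection.

First, each type is the focus of at most $1+220\ln n$ reweights and splits, and is halved at most $\log_2(2n)$ times. The number of moves other than waiting is therefore at most some integer $M=O(g\log n)$.

Second, the number of splits with focus $i$ and $q_i=q$ is at most

$$1+\frac{220\ln n}{\Delta_q}\le221\,(q/b)^{1/4}.\tag{4}$$

**Usage.** Consider a split, and an active type $j$. We have $|O'_j|>q_j/2\ge q/2$, so $|B|\le\pi q\le2\pi|O'_j|$. Only shared sites go to both children. Hence $|B\cap S_j|$, plus the numbers of type-$j$ sites passed to the two children, is at most

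$$(1+4g\pi+2\pi)|O'_j|\le e^{6g\pi}|O'_j|.$$

No other move increases the number of sites opened or passed on, and no site of an inactive type is opened.

By induction from the leaves, the usage of type $j$ is at most $e^\Lambda|O\cap S_j|$, where $\Lambda$ is the largest sum of $6g\pi$ over the splits on one path. By (4),

$$\Lambda\le g\sum_{q\in\{2b,4b,\dots\}}221\Big(\frac qb\Big)^{1/4}\frac{6gc}{\sqrt q}\le\frac{c_3g^2}{\sqrt b}.$$

Choosing $b\ge(2c_3g^2/\eta)^2$ gives $e^\Lambda\le e^{\eta/2}\le1+\eta$.

**Probability of success.** Consider a selected stage with $t'$ clock ticks remaining, above which $M-a$ moves other than waiting have been made. We claim that, conditioned on the path to this stage, the selection reaches Rule B at or below it with probability at most $8^a(3/4)^{t'}$.

The claim is trivial for $t'=0$, since $a\ge0$. Rule A changes neither parameter. Under Rule C, we wait with probability at most $1/2$. Any other move creates at most two stages and lowers $a$ by one. By induction, the probability is at most

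$$\Big(\frac12\,8^a+2\cdot8^{a-1}\Big)\Big(\frac34\Big)^{t'-1}=8^a\Big(\frac34\Big)^{t'}.$$

Set $t_{\max}:=8M+3$. Since $8(3/4)^8<1$ and $(3/4)^3<1/2$, one copy fails for $O$ with probability less than $1/2$. All $2n$ copies fail with probability at most $4^{-n}$. A union bound over the fewer than $2^n$ plans completes the proof. ∎

### A.3 Proofs for Sections 3 and 5

**Proof of Proposition 4.** A selection within budget gives a binary solution of (UP): at each split, give every child at least the budget that its subtree uses.

Conversely, let $u$ be feasible. Start at $\xi_0$, and at each state reached, choose an outgoing transition with probability proportional to $u_\tau$. Each tree node is reached at most once. By induction on depth, each transition $\tau$ is chosen with probability exactly $u_\tau$. Every state reached has positive outflow, so the process ends with a selection within budget. The expected assignment is $y$. ∎

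**Proof of Theorem 7.** We combine the exchange argument of Cohen-Addad et al. (2016) with null-space rounding (Beck and Fiala, 1981). Grandoni and Zenklusen (2010) merge matchings in a similar spirit.

First suppose the lottery has two plans, $A'$ with probability $\theta$ and $A''$ with probability $1-\theta$. Contract the cells of $A'\cup A''$ to obtain a planar graph $H$ on at most $2k$ sites. Let $z(r)$ be the site whose cell contains $r$.

Let $X$ be any vertex set of $H$, and let $K$ be a component of $H-X$ with $z(r)\in K$. Then

$$d\big(r,X\cup(A'\cap K)\big)\le d(r,A'),\tag{5}$$

and likewise for $A''$. Indeed, the shortest path from $r$ to $A'$ either stays in the cells of $K$, and so ends in $A'\cap K$, or enters the cell of a site in $X$. In the second case, that site is at least as close to $r$ as $A'$ is.

Give each site a value $\theta_s$, initially $\theta$. We will keep the following $m+1$ affine forms constant, where $f_{j,r}$ are the terms of $F_j$:

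$$\sum_r\Big[\theta_{z(r)}f_{j,r}(d(r,A'))+(1-\theta_{z(r)})f_{j,r}(d(r,A''))\Big]\quad(j\le m),\qquad\sum_{s\in A'}\theta_s+\sum_{s\in A''}(1-\theta_s).$$

Values will be constant on each component of $H-X$, and frozen on $X$. Begin with a set $X$ of size $O(\sqrt{mk})$ that leaves components of at most $2k/m$ sites. Then alternate two steps.

1. While more than $m+1$ components have values in $(0,1)$, move those values in a nonzero direction that preserves all the forms, until one value reaches 0 or 1.
2. For each of the at most $m+1$ fractional components $K$, add to $X$ a set of $O(\sqrt{|K|})$ vertices that leaves pieces of at most $2|K|/3$ sites. The pieces inherit the value of $K$.

The fractional components shrink geometrically and eventually vanish. At the end,

$$|X|=O(\sqrt{mk})+(m+1)\sum_{i\ge0}O\Big(\sqrt{(2/3)^i\,k/m}\Big)=O(\sqrt{mk}).$$

Let $A$ consist of $X$, the sites of $A'$ in components of value 1, and the sites of $A''$ in components of value 0. The last form gives $|A|\le k+|X|$.

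An area with $z(r)\in X$ is served at least as well as under either plan. For all other areas, (5) applies. So $F_j(A)$ is at most the $j$th form, which equals $\theta F_j(A')+(1-\theta)F_j(A'')$. Moreover, $\sqrt{|A|}\le\sqrt k+O(\sqrt m)$.

For a general lottery, use Carathéodory's theorem to reduce the support to at most $m+1$ plans with the same expectations. Merge these in pairs, giving each merged plan the combined probability. One plan remains after $\lceil\log_2(m+1)\rceil$ rounds, and each round adds $O(\sqrt m)$ to the square root of the size bound. ∎

**Proof of Theorem 8.** *Part 1.* Build (UP) with tolerance $\eta/3$, and add the $m$ bounds as linear constraints on $y$. The result is feasible by Theorem 1.

Decompose a feasible $u$ into selections. To do so, repeatedly find a selection in its support and subtract the largest possible multiple of it. Each step sets a variable to zero. This gives a lottery over plans of at most $(1+\eta/3)k$ sites with $\mathbb E[F_j]\le U_j$.

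For $c_0$ large enough, Theorem 7 returns a plan with $\sqrt{|A|}\le(1+\eta/3)\sqrt k$. Hence $|A|\le(1+\eta)k$.

*Part 2.* By part 1 we may assume $k<c_0\eta^{-2}m\log^2(m+1)$. Each split opens a site and has at most three children. So a selection within budget has at most $L:=4k+1$ leaves.

If $U_j=0$, forbid every leaf that contributes positively to $F_j$. Otherwise, round each leaf's contribution to $F_j$ down to a multiple of $\delta U_j/L$. For each state, compute from the leaves upward all attainable vectors of rounded totals that are at most $(U_1,\dots,U_m)$. There are at most $(L/\delta+1)^m$ such vectors per state, which gives the stated time.

By Theorem 5, some vector is attainable at $\xi_0$. The true totals of the corresponding selection exceed the rounded totals by at most $\delta U_j$. ∎

**Proof of Corollary 9.** Let $\delta':=\delta/8$. The *levels* are $0,1,1+\delta',(1+\delta')^2,\dots$, up to the first one that is at least $T$. For each $t$, $N_A(t)$ is a separable criterion. We apply Theorem 8 with tolerance $\delta'$ and $m=O(\log T)$.

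*Part 1.* For each level $u$, let $t_u$ be the least $t$ with $\bar N(t)\le u$, if there is one. Impose $N_A(t_u)\le u$. The plan $O$ satisfies these bounds. Given any $t$, round $\bar N(t)$ up to a level $u$. Then $t\ge t_u$, so

$$N_A(t)\le N_A(t_u)\le(1+\delta')u\le(1+\delta')^2\bar N(t)\le(1+\delta)\bar N(t).$$

*Part 2.* We enumerate rounded distributions, as in Chakrabarty and Swamy (2019). Guess the largest distance $t_0$ traveled by a resident under $O$, for which there are at most $n^2$ candidates. Put $t_i:=t_0(1+\delta')^{-i}$ for $i\le i^*$, where $i^*$ is the least index with $t_{i^*}\le\delta't_0/T$.

Guess each $N_O(t_i)$, rounded up to a level, and impose it as a bound. These guesses form a monotone sequence of $O(\log T)$ terms drawn from $O(\log T)$ levels. So there are $T^{O(1)}$ possibilities, and we list the plan found for each.

For the correct guess, $N_A(t)=0$ for $t\ge t_0$. For $t_i\le t<t_{i-1}$,

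$$N_A(t)\le N_A(t_i)\le(1+\delta')^2N_O(t_i)\le(1+\delta')^2N_O\big(t/(1+\delta')\big).$$

Since $\mathrm{Top}_\ell(A)=\int_0^\infty\min\{\ell,N_A(t)\}\,dt$ and $t_0\le\mathrm{Top}_\ell(O)$,

$$\mathrm{Top}_\ell(A)\le\ell\,t_{i^*}+(1+\delta')^3\,\mathrm{Top}_\ell(O)\le\big(\delta'+(1+\delta')^3\big)\mathrm{Top}_\ell(O)\le(1+\delta)\,\mathrm{Top}_\ell(O).$$

The two time bounds follow from the two parts of Theorem 8. ∎

**Proof of Proposition 15.** Take a set cover instance with $N$ elements. Put $a:=-\kappa$ and $T:=N^{\lceil2/\gamma\rceil}$. Choose an integer $\lambda$ with $T\le e^{3a\lambda}\le e^{6a}T$.

Create a site for each set and an area of population 1 for each element. Join each element to the sets that contain it by two-way streets of length $\lambda$. Add a town of population $T-N$ that is also a site. Join it to one site in each component by a two-way street of length $3\lambda$.

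If there is a cover with $k-1$ sets, opening it together with the town gives

$$a\mathcal K\le\ln\big(1+Ne^{a\lambda}/T\big)\le e^{2a}NT^{-2/3}.$$

Any plan that does not contain both the town and a cover leaves a resident at distance at least $3\lambda$. For such a plan,

$$a\mathcal K\ge\ln\big(1+(T-1)/T\big)\ge\ln(3/2).$$

Since $N\le T^{\gamma/2}$, the ratio of these two bounds exceeds $T^{2/3-\gamma}$ for large $N$. So whenever a cover with $k-1$ sets exists, a plan meeting the stated guarantee must contain the town and a cover.

For part 1, use planar vertex cover, which is NP-hard (Garey et al., 1976). The resulting network is planar. For part 2, the plan would give a cover with at most $\beta k\le2\beta(k-1)$ sets. Set cover is NP-hard to approximate within any constant factor (Raz and Safra, 1997). ∎
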